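\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\xbar}{\overline{\mathbf{x}}^N}
\newcommand{\bigO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\title{\bf A Two-Inequality Convergence Proof for\\ Projection-Free Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed Conditional Gradient Sliding (DCGS), due to Li, Qu and Xu, minimizes a sum of local objectives over a network without projections. Their main result bounds the error after $N$ iterations by $\bigO(1/N)$ for convex objectives and by $\bigO(1/N^2)$ for strongly convex objectives. We prove both bounds at once from two inequalities. One is the strong convexity of the local subproblem, and the other comes from expanding a difference of two squares. No gap function, matrix metric or Young's inequality is used, and we reach exactly the estimate on which the original proof ends. The printed statements omit the absolute constants that this estimate produces. We restore them ($5/2$ and $9$), and show by examples that neither can be replaced by $1$ and that $5/2$ is optimal.
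\end{abstract}

\section{Introduction}
In decentralized optimization, agents that hold private data solve a common problem by exchanging messages with their neighbors. Messages are often much more expensive than local computation, and projection onto the feasible set can be much more expensive than a call to a linear oracle (LO), which minimizes a linear function over that set. The decentralized Frank-Wolfe (FW) method of \citet{wai} avoids projections, but it communicates at every LO call.

The DCGS algorithm of \citet{lqx} separates the two costs. Its outer loop is the primal-dual method of \citet{cp11}, in the decentralized form of \citet{llz}. Its inner loop solves each proximal subproblem approximately by FW, as in \citet{lz}. The original convergence proof takes several pages. It introduces a primal-dual gap function, sums the bilinear terms by parts, and applies Young's inequality once to the interior terms and once to the boundary term. It then returns to the objective through a perturbed gap function. A second pass treats strong convexity.

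\textbf{Related Work.} Shorter analyses of the outer loop are known. \citet{hy} interpret it as a proximal point method in a matrix metric, and \citet{cp16} give simplified proofs of its ergodic rates. The shortest proof of this kind that we know is that of \citet{ly}, which treats constant parameters. \citet{rc} obtain both rates with inexact proximal steps, using summation by parts and Young's inequality.

A second line of work exploits the form of the constraint. \citet{mal} eliminates the dual variable and compares the method with a penalty method. \citet{yn} track the squared norm of a virtual queue, and \citet{st} give a framework for Lagrangian methods that covers both rates. Our proof belongs to this line and is closest to that of Yu and Neely. Its one auxiliary vector $\p^k$ is not new. With constant parameters it is, up to scaling, their queue for equality constraints. It is also the corrected multiplier of \citet{ct}, whose method is a linearized augmented Lagrangian method \citep{ma}. What we add is a shorter route: both $\p^{k-1}$ and $\p^k$ can be read off the algorithm as offsets from the same dual iterate, and expanding their squares around that iterate leaves no cross term to handle, even when the parameters vary.

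\textbf{Contributions.}
\begin{itemize}
\item We give one short, self-contained proof of both convergence theorems of \citet{lqx}. The algorithm, assumptions, parameters and tolerances are theirs, and the initial points are arbitrary. The whole proof is Appendix~\ref{app:main}.
\item We correct the constants. Both theorems are printed with leading constant $1$, whereas the last inequality of the original proof gives $5/2$ and $9$. We prove that same inequality. We also show that both statements are false with constant $1$, and that $5/2$ cannot be lowered.
\end{itemize}

\section{Problem formulation}
Let $G$ be a connected undirected graph on $m\ge2$ agents, and let $X\subset\mathbb{R}^d$ be a nonempty compact convex set of diameter $D$. Agent $i$ holds a differentiable function $f_i:\mathbb{R}^d\to\mathbb{R}$ with
\[
\tfrac u2\norm{x'-x}^2\le f_i(x')-f_i(x)-\inner{\nabla f_i(x)}{x'-x}\le\tfrac l2\norm{x'-x}^2
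\qquad\text{for all }x,x',
\]
where $0\le u\le l$. The goal is to minimize $f=\sum_i f_i$ over $X$.

Let $L$ be the Laplacian of $G$, with spectral norm $\norm L$, and put $\bL=L\otimes I_d$. This matrix is symmetric and has the same norm as $L$. For $\x=(x_1,\dots,x_m)$, the equation $\bL\x=\mathbf 0$ says that all $x_i$ agree. The problem therefore becomes
\begin{equation}\label{problem}
\min_{\x\in X^m}\ F(\x):=\sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\qquad\bL\x=\mathbf 0 .
\end{equation}
We fix a solution $\x^*=(x^*,\dots,x^*)$.

\section{Algorithm}
Algorithm~\ref{alg} is DCGS in stacked notation. Each multiplication by $\bL$ is one round of communication, so $N$ iterations use $2N$ rounds.

\begin{algorithm}[ht]
\caption{DCGS \citep{lqx}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\x^{-1}=\x^0\in X^m$, $\y^0\in\mathbb{R}^{md}$, and positive numbers $\alpha_k,\theta_k,\eta_k,\tau_k,e_i^k$.
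\FOR{$k=1,\dots,N$}
\STATE\label{line:dual} $\y^k=\y^{k-1}+\frac1{\tau_k}\bL\big(\x^{k-1}+\alpha_k(\x^{k-1}-\x^{k-2})\big)$ and $\w^k=\bL\y^k$.
\STATE Each agent $i$ runs FW over $X$, from any point of $X$, on
\[
\phi_i^k(x)=f_i(x)+\inner{w_i^k}{x}+\tfrac{\eta_k}2\norm{x-x_i^{k-1}}^2,
\]
and takes as $x_i^k$ the first iterate that passes the test \eqref{wolfe}.
\ENDFOR
\RETURN $\xbar=\Theta^{-1}\sum_{k=1}^N\theta_k\x^k$, where $\Theta=\sum_{k=1}^N\theta_k$.
\end{algorithmic}
\end{algorithm}

The inner loop uses the step size $2/(t+2)$ or line search. Its exit test bounds the Wolfe gap:
\begin{equation}\label{wolfe}
\max_{x\in X}\ \inner{\nabla\phi_i^k(x_i^k)}{x_i^k-x}\le e_i^k .
\end{equation}
We write $e^k=\sum_i e_i^k$.

\textbf{Completing the Square.} The idea of the proof is to regard $\w^k$ as the gradient at $\x^{k-1}$ of the penalty
\[
h_k(\x)=\tfrac{\tau_k}2\big\lVert\y^k+\tfrac1{\tau_k}\bL(\x-\x^{k-1})\big\rVert^2 .
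\]
Iteration $k$ is then an inexact proximal gradient step on $F+h_k$, and the usual estimate for such a step compares $F+h_k$ at $\x^k$ and at $\x^*$. For the parameters used below, the extrapolation in Line~\ref{line:dual} gives $\theta_kh_k(\x^*)=\theta_{k-1}h_{k-1}(\x^{k-1})$. Hence the penalties cancel in the weighted sum.

\textbf{Modularity.} Our proof uses nothing about the inner loop except \eqref{wolfe}. It therefore also covers the pairwise FW variant that \citet{lqx} use on polyhedral sets. We do not revisit the LO counts of that variant.

\section{Theoretical Results}
\subsection{General Feasible Set}
Both theorems are instances of the following estimate, which is the last display in each of the two original proofs.

\begin{prop}[Main Estimate]\label{prop:main}
Suppose that $\eta_k\tau_k\ge\norm L^2$ for $k\ge1$, and that
\begin{equation}\label{cond}
\alpha_k=\frac{\tau_k}{\tau_{k-1}}=\frac{\theta_{k-1}}{\theta_k},\qquad
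\theta_k\eta_k\le\theta_{k-1}(\eta_{k-1}+u)\qquad\text{for }k\ge2 .
\end{equation}
Then
\begin{equation}\label{main}
F(\xbar)-F(\x^*)\le\frac1\Theta\left(\frac{\theta_1\eta_1}2\norm{\x^0-\x^*}^2+\frac{\theta_1\tau_1}2\norm{\y^0}^2+\sum_{k=1}^N\theta_ke^k\right).
\end{equation}
\end{prop}

Put
\[
R=\max\big(\norm{\x^0-\x^*}^2,\ \norm{\y^0}^2\big),\qquad
R_u=\max\Big(u\norm{\x^0-\x^*}^2,\ \tfrac{\norm L^2\norm{\y^0}^2}{u}\Big)\quad(u>0).
\]
We take these numbers to be positive, so that the tolerances below are positive and the inner loops stop. The proofs of the theorems do not otherwise use this.

\begin{theorem}[Rate for Smooth Convex Objectives]\label{thm:convex}
With $\alpha_k=\theta_k=1$, $\eta_k=2\norm L$, $\tau_k=\norm L$ and $e_i^k=\frac{\norm LR}{mN}$, the output of Algorithm~\ref{alg} satisfies
\[
F(\xbar)-F(\x^*)\le\frac52\cdot\frac{\norm LR}{N}.
\]
\end{theorem}

\begin{corollary}[Cost for Smooth Convex Objectives]\label{cor:convex}
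In Theorem~\ref{thm:convex}, the choice $N=\lceil5\norm LR/(2\epsilon)\rceil$ gives $F(\xbar)-F(\x^*)\le\epsilon$. This takes $\bigO(1/\epsilon)$ rounds of communication and $\bigO(1/\epsilon^2)$ LO calls per agent.
\end{corollary}

\textbf{Detailed Comparison.} The four-line argument of \citet{ly} can be adapted to Theorem~\ref{thm:convex}, but it needs preparation. One shifts the dual index, writes the iteration as an inclusion for the saddle operator with a block matrix, and checks that this matrix is positive semidefinite. Afterwards one converts the matrix norm of the shifted initial point back to the given data. Our proof has none of these steps. \citet{yn} treat exact steps with constant parameters, and they mention the equality-constrained case in a footnote. They expand the new queue around the old one, and then need a polarization identity for a product of consecutive residuals. The single expansion \eqref{second} does the work of both steps, and DCGS does not have to be rewritten as a queue method first.

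\begin{theorem}[Rate for Smooth Strongly Convex Objectives]\label{thm:sc}
Let $u>0$. With $\alpha_k=\frac k{k+1}$, $\theta_k=k+1$, $\eta_k=\frac{ku}2$, $\tau_k=\frac{4\norm L^2}{(k+1)u}$ and $e_i^k=\frac{R_u}{mNk}$, the output of Algorithm~\ref{alg} satisfies
\[
F(\xbar)-F(\x^*)\le9\cdot\frac{R_u}{N^2}.
\]
\end{theorem}

\begin{corollary}[Cost for Smooth Strongly Convex Objectives]\label{cor:sc}
In Theorem~\ref{thm:sc}, the choice $N=\lceil3\sqrt{R_u/\epsilon}\,\rceil$ gives $F(\xbar)-F(\x^*)\le\epsilon$. This takes $\bigO(1/\sqrt\epsilon)$ rounds of communication and $\bigO(1/\epsilon^2)$ LO calls per agent.
\end{corollary}

\textbf{Detailed Comparison.} The parameters now depend on $k$, so the fixed metric of \citet{ly} does not apply. \citet{cp16}, \citet{mal} and \citet{rc} each give a separate argument for the accelerated rate. The framework of \citet{st} handles both rates. It asks one to verify an augmented Lagrangian inequality involving two auxiliary matrices, and combines this with a lemma on the multiplier update and a prescribed parameter sequence. In our proof the accelerated case costs only a check of the scalar conditions in Proposition~\ref{prop:main}.

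\subsection{The Absolute Constants}
Theorems 1 and 2 of \citet{lqx} are printed with $1$ in place of $5/2$ and $9$. The difference does not affect the orders of complexity, and it is not a loss caused by our proof.

\begin{prop}[Lower Bounds on the Constants]\label{prop:const}\hfill
\begin{enumerate}
\item[(i)] For every $N\ge1$, Theorems~\ref{thm:convex} and~\ref{thm:sc} are both false with leading constant $1$. This is so even if each inner loop starts at $x_i^{k-1}$.
\item[(ii)] With the inner starting points left free, as they are in the original algorithm, no absolute constant below $5/2$ is valid in Theorem~\ref{thm:convex}.
\end{enumerate}
\end{prop}

We do not claim that the constant $9$ is optimal.

\section{Conclusions}
The extrapolation in DCGS makes the coupling term of each subproblem, together with its proximal term, dominate a difference of consecutive squares. Both convergence rates follow from this fact and the strong convexity of the subproblem. The argument uses the fact that the dual variable is unconstrained, so it does not replace the analysis of general saddle point problems. For problem~\eqref{problem} it also yields the decay of the disagreement between agents (Appendix~\ref{app:consensus}).

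\newpage
\appendix
\begin{center}\textbf{\Large Supplemental Material}\end{center}

\textbf{Outline.} Appendix~\ref{app:main} is the complete proof of Proposition~\ref{prop:main} and of both theorems, and it uses no outside result. Appendix~\ref{app:cost} derives the oracle counts and the consensus bound. Appendix~\ref{app:const} gives the examples for Proposition~\ref{prop:const}.

\section{Proof of Main Theorem}\label{app:main}
\subsection{Proof of Proposition~\ref{prop:main}}
Write $r_k=\norm{\x^k-\x^*}$. The function
\[
\Phi(\x)=\sum_i\phi_i^k(x_i)=F(\x)+\inner{\y^k}{\bL\x}+\tfrac{\eta_k}2\norm{\x-\x^{k-1}}^2
\]
is $(\eta_k+u)$-strongly convex. By \eqref{wolfe}, therefore, $\Phi(\x^k)-\Phi(\x^*)+\frac{\eta_k+u}2r_k^2\le\inner{\nabla\Phi(\x^k)}{\x^k-\x^*}\le e^k$. Since $\bL\x^*=\mathbf 0$, this reads
\begin{equation}\label{first}
F(\x^k)-F(\x^*)+\Big[\inner{\y^k}{\bL\x^k}+\tfrac{\eta_k}2\norm{\x^k-\x^{k-1}}^2\Big]
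\le\tfrac{\eta_k}2r_{k-1}^2-\tfrac{\eta_k+u}2r_k^2+e^k .
\end{equation}

Put $\p^0=\y^0$ and $\p^k=\y^k+\frac1{\tau_k}\bL(\x^k-\x^{k-1})$. Line~\ref{line:dual} says exactly that $\p^{k-1}=\y^k-\frac1{\tau_k}\bL\x^{k-1}$, because $\alpha_k/\tau_k=1/\tau_{k-1}$ for $k\ge2$ and $\x^{-1}=\x^0$. Expanding both squares around $\y^k$ and using $\norm L^2\le\eta_k\tau_k$, we get
\begin{equation}\label{second}
\begin{split}
\tfrac{\tau_k}2\big(\norm{\p^k}^2-\norm{\p^{k-1}}^2\big)
&=\inner{\y^k}{\bL\x^k}+\tfrac1{2\tau_k}\big(\norm{\bL(\x^k-\x^{k-1})}^2-\norm{\bL\x^{k-1}}^2\big)\\
&\le\inner{\y^k}{\bL\x^k}+\tfrac{\eta_k}2\norm{\x^k-\x^{k-1}}^2 .
\end{split}
\end{equation}

The last expression is the bracket in \eqref{first}. Substitute, multiply by $\theta_k$ and sum over $k$. By \eqref{cond} we have $\theta_k\tau_k=\theta_1\tau_1$ and $\theta_k\eta_k\le\theta_{k-1}(\eta_{k-1}+u)$, so both sides telescope:
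\[
\sum_{k=1}^N\theta_k\big(F(\x^k)-F(\x^*)\big)+\tfrac{\theta_1\tau_1}2\big(\norm{\p^N}^2-\norm{\y^0}^2\big)
\le\tfrac{\theta_1\eta_1}2r_0^2+\sum_{k=1}^N\theta_ke^k .
\]
Dropping $\norm{\p^N}^2$ and using the convexity of $F$ gives \eqref{main}.\qed

\subsection{Proof of Theorem~\ref{thm:convex}}
The parameters are constant with $\alpha_k=1$, so \eqref{cond} holds, and $\eta_k\tau_k=2\norm L^2$. We have $\Theta=N$, and the three terms in parentheses in \eqref{main} add up to at most $(1+\frac12+1)\norm LR$.\qed

\subsection{Proof of Theorem~\ref{thm:sc}}
Both ratios in \eqref{cond} equal $\frac k{k+1}$, both sides of the inequality there equal $\frac{k(k+1)u}2$, and $\eta_k\tau_k=\frac{2k}{k+1}\norm L^2\ge\norm L^2$. We have $\Theta=N(N+3)/2\ge N^2/2$. Since $\theta_1\eta_1=u$, $\theta_1\tau_1=4\norm L^2/u$ and $\theta_ke^k\le2R_u/N$, the three terms in parentheses in \eqref{main} add up to at most $(\frac12+2+2)R_u$.\qed

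\section{Complexity of DCGS and Consensus}\label{app:cost}
\subsection{Proof of Corollaries~\ref{cor:convex} and~\ref{cor:sc}}
The error and communication bounds are immediate from the theorems. For the LO count we use, as \citet{lqx} do, Theorem~2 of \citet{jaggi}: for a convex $\beta$-smooth function on a compact convex set of diameter $D$, and any $T\ge2$, one of the first $T$ steps of FW (with step size $2/(t+2)$ or line search) yields a point whose Wolfe gap is at most $\frac{27}4\beta D^2/(T+2)$.

The function $\phi_i^k$ is $(l+\eta_k)$-smooth, so agent $i$ makes $\bigO\big(N+\sum_k(l+\eta_k)D^2/e_i^k\big)$ LO calls. In the two settings this is, respectively,
\[
\bigO\left(N+\frac{m(l+\norm L)D^2N^2}{\norm LR}\right)
\qquad\text{and}\qquad
\bigO\left(N+\frac{mlD^2N^4}{R_u}\right),
\]
where the second bound uses $u\le l$. For the stated values of $N$, both are $\bigO(1/\epsilon^2)$.\qed

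\subsection{Consensus}\label{app:consensus}
Fix $\y\in\mathbb{R}^{md}$. Replacing $F$ by $F+\inner{\y}{\bL\,\cdot\,}$ and every $\y^k$ by $\y^k-\y$ changes neither the subproblems nor the solutions of \eqref{problem}. Proposition~\ref{prop:main} therefore gives
\begin{equation}\label{shift}
F(\xbar)+\inner{\y}{\bL\xbar}-F(\x^*)\le\frac1\Theta\left(\frac{\theta_1\eta_1}2r_0^2+\frac{\theta_1\tau_1}2\norm{\y^0-\y}^2+\sum_{k=1}^N\theta_ke^k\right).
\end{equation}
The vectors $\frac1m\nabla f(x^*)-\nabla f_i(x^*)$ sum to zero and $G$ is connected, so they are the blocks of $\bL\y^*$ for some $\y^*$. Every block of the gradient of $F+\inner{\y^*}{\bL\,\cdot\,}$ at $\x^*$ is then $\frac1m\nabla f(x^*)$, so $\x^*$ minimizes this convex function over $X^m$. If $\bL\xbar\ne\mathbf 0$, take $\y=\y^*+\bL\xbar/\norm{\bL\xbar}$. The left side of \eqref{shift} is then at least $\norm{\bL\xbar}$. Hence $\norm{\bL\xbar}$ is $\bigO(1/N)$ in Theorem~\ref{thm:convex} and $\bigO(1/N^2)$ in Theorem~\ref{thm:sc}.

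\section{The Absolute Constants: Examples}\label{app:const}
Both examples have two agents joined by an edge. Thus $\norm L=2$ and $\bL\x=(x_1-x_2,\,x_2-x_1)$.

\subsection{Proof of Proposition~\ref{prop:const}(i)}
Fix $N$, $u$ and one of the two theorems. Take $X=[0,2]$, $\x^0=(2,1)$ and $\y^0=(-a,a)$, with $a$ large. Let $B$ be the bound with constant $1$, namely $\norm LR/N$ or $R_u/N^2$, evaluated for $\x^*=\mathbf 0$. For large $a$ it is a fixed positive multiple of $a^2$, and in both settings $e_i^k\ge B/2$ for $k\le N$.

Put $b_k=2\sum_{j\le k}1/\tau_j$, which does not depend on $a$. Define $f_1$ and $f_2$ by
\[
f_i''\equiv u,\qquad f_i(0)=0,\qquad f_1'(2)=B/4+2a-b_N,\qquad f_2'(1)=B/2-2a .
\]
For large $a$ both functions increase on $X$, so indeed $\x^*=\mathbf 0$.

Suppose that $\x^j=\x^0$ for all $j<k$. Then $\w^k=(b_k-2a)(1,-1)$, and for large $a$
\[
(\phi_1^k)'(2)=B/4+b_k-b_N\in(0,B/4],\qquad(\phi_2^k)'(1)=B/2-b_k\in(0,B/2].
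\]
Both Wolfe gaps at $\x^0$ are thus at most $B/2$, so both inner loops stop at once and $\x^k=\x^0$. By induction $\xbar=\x^0$. Since $f_i(x)=xf_i'(x)-ux^2/2$,
\[
F(\xbar)-F(\x^*)=B+2a-2b_N-\tfrac52u ,
\]
which exceeds $B$ for large $a$.\qed

\subsection{Proof of Proposition~\ref{prop:const}(ii)}
Fix $N$, let $\delta>0$ be small, and put $K=2/(N\delta)-4$. Take $X=[0,1]^2$ and
\[
f_1(x)=\inner{(4/N,\,2)}{x},\quad f_2(x)=\inner{(4/N,\,K)}{x},\quad
x_1^0=x_2^0=(1,0),\quad y_1^0=-y_2^0=(0,-1).
\]
Then $\x^*=\mathbf 0$, $R=2$, $\eta_k=4$, $\tau_k=2$ and $e_i^k=2/N$. Let $t_0=\sigma_0=0$, and for $k\ge1$ let $t_k=1/\sqrt{N(k+3)}$ and $\sigma_k=t_1+\dots+t_k$. Comparison with an integral gives $\sigma_kt_k<2/N$, and $\sigma_N\to2$ as $N\to\infty$. We claim that the points
\[
x_1^k=(1-k/N,\ \delta+t_k),\qquad x_2^k=(1-k/N,\ \delta)\qquad(1\le k\le N)
\]
pass the test \eqref{wolfe}. They then form a run of the algorithm, with each inner loop started at its own output.

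Along this sequence, Line~\ref{line:dual} gives $w_1^k=-w_2^k=(0,\ \sigma_{k-1}+t_{k-1}-2)$. Hence $\nabla\phi_i^k(x_i^k)=(0,g_i^k)$, where, for small $\delta$,
\[
g_1^1=4(\delta+t_1),\qquad
g_1^k=\sigma_{k-1}+4t_k-3t_{k-1}\in(0,\sigma_k]\quad(k\ge2),\qquad
g_2^k\in(0,K+4].
\]
The Wolfe gap of agent~2 is $g_2^k\delta\le2/N$. The gap of agent~1 is $g_1^k(\delta+t_k)$. It is below $2/N$ for small $\delta$, because $4t_1^2=1/N$ and $\sigma_kt_k<2/N$. This proves the claim.

Since $F$ is linear,
\[
N\big(F(\xbar)-F(\x^*)\big)=\sum_{k=1}^NF(\x^k)=\frac{4(N-1)}N+2\sigma_N+2-2N\delta .
\]
As $\delta\to0$ and then $N\to\infty$, the right side tends to $10=\frac52\norm LR$.\qed

\end{document}
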